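\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Vco}{V_{\mathrm{co}}}

\begin{document}
\title{Fixing the Round Size of Markov Client Selection\\ in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning, the channel often has room for only $k$ of the $n$ clients in each round. The age-based Markov policies of Javani and Wang respect this budget only on average: with independent clients, the number selected has variance of order $k$. This paper asks how small that variance can be made by correlating the clients, when the entire selection process of each client must keep its law. We answer the question for every Markov policy and all large $k$. The minimum is $0$, $\Theta(k^{-2})$ or $\Theta(1)$, and two divisibility conditions decide which. If each client must also keep its selection probabilities given the history of all the others, the minimum is instead of the order of the distance from the mean age histogram to the integer lattice. For a broad class of policies, we give a simple scheme that selects exactly $k$ clients in every round under an explicit condition on $k$.
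\end{abstract}

\section{Introduction}
Federated learning (FL) \cite{mcmahan} trains a shared model over many rounds, in each of which a few clients send updates to a server. Javani and Wang \cite{jw} measure the regularity of a client's participation by the load metric $X$, the time between two consecutive selections. They propose Markov policies, in which a client transmits with a probability that depends on its age. They find the policy of least $\Var[X]$, and point to more randomized policies as a way of coping with dropouts.

The budget behind this model is $k$ clients per round. Under a Markov policy, however, the number of transmitting clients, which we call the \emph{round size}, is binomial with mean $k$. For the optimal policy, selecting the oldest clients removes the fluctuation \cite{jw}. We ask what happens for the other policies. \emph{Can the clients be correlated so that each one follows the prescribed Markov chain exactly, while the server receives exactly $k$ updates in every round? If not, how close can they come?}

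Let $a$ be the smallest value of $X$. Let $g$ be the greatest common divisor of its values, and $d$ that of their differences. Our results are the following.
\begin{itemize}
\item \textbf{Correlating Decisions Round by Round:} Suppose that each client keeps its selection probability given the past of all clients. Then the least variance of the round size is $\Theta(\delta)$, where $\delta$ is the distance from the mean age histogram to the nearest integer vector (Theorem~\ref{thm:co}).
\item \textbf{An Explicit Scheme:} Without that restriction, the histogram need not be integral. For example, a constant round size is possible whenever $X$ takes consecutive values, each with probability at least $1/k$ (Theorem~\ref{thm:explicit}).
\item \textbf{The General Answer:} For every policy and all large $k$, a constant round size is possible if and only if $d$ divides $n-ka$. Otherwise the least variance is $\Theta(k^{-2})$ if $g$ divides $n$, and $\Theta(1)$ if it does not (Theorem~\ref{thm:main}).
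\end{itemize}
In the $\Theta(k^{-2})$ case, a constant round size forces the population into a periodic pattern. The pattern can be concealed from each individual client for about $k^2$ rounds, and no longer.

{\bf Related Work.}
The follow-up \cite{jw2} to \cite{jw} also studies Markov policies that are not optimal, and its convergence analysis assumes a constant round size. In restless bandits, a hard budget is met by overriding a single-arm policy. The loss in average reward per arm is $O(n^{-1/2})$ under a synchronization assumption \cite{hong}, and exponentially small under non-degeneracy and attractor assumptions \cite{gast}. These guarantees concern rewards, whereas we preserve the law of each trajectory exactly. The proof of Theorem~\ref{thm:co} borrows from \cite{hong} the idea of making each real process follow a virtual one.

Array-RQMC \cite{rqmc} reduces variance by correlating copies of a Markov chain one step at a time, each copy keeping its law. The lower bound of Theorem~\ref{thm:co} applies to all schemes of this type. Angel et al.\ \cite{angel} couple random walks so that they never collide, and show that non-Markovian couplings can succeed where Markovian ones fail. A distribution is completely mixable \cite{ww} if $n$ copies of it can be coupled to have a constant sum, so our first question asks whether the law of a whole trajectory is completely mixable. In repeated surveys, a conflict between the rotation of units and control of each wave's sample is discussed in \cite{nqt}. We know of no earlier answer to the questions above.

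{\bf Notations.} The letters $c$ and $C$ denote positive constants that depend only on the policy and may change between occurrences. The same holds for the constants in $\Theta(\cdot)$. A \emph{random rounding} of $y\in\mathbb R$ is a variable with values in $\{\lfloor y\rfloor,\lceil y\rceil\}$ and mean $y$, drawn with fresh randomness. We write $e_s$ for a unit vector and $\mathbf 1$ for the all-ones vector.

\section{Problem Setting}
This section recalls the Markov policies of \cite{jw} and formulates the optimization problem on the round size.

{\bf Markov policies.} A policy is given by $m\ge1$ and probabilities $p_0,\dots,p_m$. A client in State $u$ is selected with probability $p_u$ and moves to State $0$. Otherwise it moves to State $\min(u+1,m)$. We exclude the policy that always selects, and assume
\begin{align}
p_u<1\ \ (u<m),\qquad p_m>0,\qquad p_{m-1}\ne p_m\ \text{ if } m\ge2. \label{eq:normal}
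\end{align}
Any policy with a positive selection rate can be put in this form by deleting unreachable states and merging identical final states. Let $Q$ be the transition matrix and $\pi$ the steady-state distribution. The load metric $X$ is the return time to State $0$. As in \cite{jw}, we require $\mu:=E[X]=n/k$, so that
\[
n\pi_u=kP(X>u)\quad (u<m),\qquad n\pi_mp_m=kP(X>m).
\]
The policy is fixed while $n$ and $k$ grow. Thus, if $\mu=n_*/k_*$ in lowest terms, $(n,k)$ ranges over the multiples of $(n_*,k_*)$.

{\bf Couplings and round size.} Let $A_i^{(t)}$ be the state of Client $i$ at the end of Round $t\ge0$, and let $S_i^{(t)}$ be the indicator of $A_i^{(t)}=0$. A \emph{coupling} is a joint law under which each of the $n$ processes $(A_i^{(t)})_{t\ge0}$ is a stationary Markov chain with matrix $Q$. The round size $K_t=\sum_iS_i^{(t)}$ has mean $k$. We study
\begin{align}
V=\inf_{\text{couplings}}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\Var[K_t]. \label{eq:V}
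\end{align}
A coupling is \emph{exact} if $K_t=k$ for all $t$ almost surely. Independent clients give $\Var[K_t]=k(1-k/n)$.

Every coupling preserves all statistics of an individual client, including $\Var[X]$ and the distribution of the age. Since the schedule does not depend on the training data, clients with shared randomness can compute it without communicating.

{\bf Co-adapted couplings.} Let $\mathcal F_t$ be the history of all clients up to Round $t$. A coupling is \emph{co-adapted} if $P(A_i^{(t+1)}=v\mid\mathcal F_t)=Q(A_i^{(t)},v)$ for all $i,t,v$. This describes a server that correlates the decisions within each round but leaves their probabilities unchanged. Let $\Vco$ be the infimum \eqref{eq:V} over such couplings.

{\bf Arithmetic parameters.} Let $\mathcal X$ be the support of $X$, and set
\[
a=\min\mathcal X,\qquad d=\gcd\{x-a:x\in\mathcal X\},\qquad g=\gcd\mathcal X,\qquad \delta=\max_u\operatorname{dist}(n\pi_u,\Z).
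\]
Here $g=\gcd(a,d)$ is the period of $Q$.

\section{Client Selection}
We first treat co-adapted couplings in Theorem~\ref{thm:co}. We then construct exact couplings for policies whose support is an interval in Theorem~\ref{thm:explicit}, and finally treat all policies in Theorem~\ref{thm:main}.

\subsection*{Co-Adapted Selection}
\begin{theorem}\label{thm:co}
An exact co-adapted coupling exists if and only if $\delta=0$. In general, $c\delta\le\Vco\le C\delta$.
\end{theorem}
\begin{proof}
\emph{Lower bound.} We claim that a row vector $D$ with sum zero vanishes if $(DP)(0)=0$ for each of the matrices $P=Q^0,\dots,Q^m$. By the Cayley--Hamilton theorem, $(DQ^s)(0)=0$ then holds for all $s\ge0$. Hence $DQ^s=D\tilde Q^s$, where $\tilde Q$ is $Q$ with column $0$ replaced by zeros. Summing the coordinates gives
\[
\sum_uD(u)q_u(s)=0,\qquad\text{where } q_u(s)=\prod_{i=0}^{s-1}\bigl(1-p_{\min(u+i,m)}\bigr).
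\]
Subtract $1-p_m$ times this identity from the one for $s+1$:
\[
\sum_uD(u)q_u(s)\bigl(p_m-p_{\min(u+s,m)}\bigr)=0.
\]
Suppose $D\neq0$, and let $u$ be the least index with $D(u)\ne0$. Since $D(0)=0$ and $D$ has sum zero, $1\le u\le m-1$. For $s=m-1-u$ only the term of index $u$ remains, and it is nonzero by \eqref{eq:normal}. This proves the claim.

Let $N_t(u)$ count the clients in State $u$, and put $D_t=N_t-n\pi$. In a co-adapted coupling, $E[K_{t+s}\mid\mathcal F_t]-k=(D_tQ^s)(0)$. Jensen's inequality and the claim yield
\[
\sum_{s=0}^m\Var[K_{t+s}]\ge c\,E\|D_t\|_2^2\ge c\,\delta(1-\delta)\ge c\,\delta/2.
\]
The middle step holds because an integer variable whose mean is at distance $\delta$ from $\Z$ has variance at least $\delta(1-\delta)$.

\emph{The case $\delta=0$.} Assign the clients uniformly at random to states with $N_0=n\pi$. In each round, select $n\pi_u-n\pi_{u+1}=n\pi_up_u$ clients from each State $u\le m-2$. Let $B$ be a random rounding of
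\[
\beta=n\pi_{m-1}(1-p_{m-1})=n\pi_mp_m.
\]
Select all but $B$ of the clients in State $m-1$, and $B$ of those in State $m$. Make all choices uniformly. This coupling is co-adapted and keeps $N_t=n\pi$, so it is exact.

\emph{Small $\delta$.} Let $\delta\le\delta_0$ for a sufficiently small constant $\delta_0$. The nearest integer vector $N^*$ to $n\pi$ has sum $n$ and $N^*(0)=k$. Put $\beta^*=N^*(m-1)$ if $p_{m-1}=0$, put $\beta^*=N^*(m)$ if $p_m=1$, and put $\beta^*=\beta$ otherwise. The first two choices agree when both apply. Define
\[
p_u^*=1-\frac{N^*(u+1)}{N^*(u)}\ \ (u\le m-2),\qquad p^*_{m-1}=1-\frac{\beta^*}{N^*(m-1)},\qquad p_m^*=\frac{\beta^*}{N^*(m)}.
\]
The resulting matrix $Q^*$ has the same zero entries as $Q$ and differs from it by at most $C\delta/n$. Its steady state is $N^*/n$. Run $n$ virtual clients under $Q^*$ with the exact coupling just constructed, and give each real client a virtual twin.

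Both steady states give mass $1/g$ to each cyclic class. We can therefore start a real client, with law $\pi$, in its twin's class, so that given the twin's state they differ with probability at most $C\delta/n$. If both are in State $u$ and the twin moves to $v$, the real client copies the move with probability $\min\{1,Q(u,v)/Q^*(u,v)\}$, and otherwise takes the other move out of $u$. While they are apart, the real client moves on its own according to $Q$. The real clients form a co-adapted coupling.

Condition on all virtual trajectories. The real clients are then independent. Choose a constant $L$ such that $Q^L(u,v)\ge c$ whenever $u$ and $v$ are in the same class. A separated pair meets within $L$ rounds with probability at least $c$. Thus the probability $\varepsilon_t$ that a given pair is apart satisfies $\varepsilon_{t+L}\le(1-c)\varepsilon_t+C\delta/n$. It follows that $\varepsilon_t\le C\delta/n$ for all $t$. The number of separated pairs bounds $|K_t-k|$, and its second moment is at most $C\delta+(C\delta)^2$.

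\emph{The case $\delta>\delta_0$.} The return times of a torus rotation to a neighborhood of $0$ have bounded gaps. Apply this to the rotation by $n_*\pi$. After at most $C$ clients are set aside, the remaining number $n'$ is a multiple of $n_*$, and $n'\pi$ is within $\delta_0$ of an integer vector. Couple these clients as above and run the others independently. Then $\Vco\le C\le C\delta/\delta_0$.
\end{proof}

\begin{rem}
The optimal policies of \cite{jw} have $\delta=0$. In contrast, if $m\ge2$ and $p_0$ is irrational, then $n\pi_1=k(1-p_0)$ is never an integer, so no exact co-adapted coupling exists for any $k$.
\end{rem}

\subsection*{Selection by Rounding Waiting Times}
The next scheme records how long each client still has to wait. It rounds the histogram of these waiting times afresh in each round, by systematic sampling \cite{madow}.

\begin{theorem}\label{thm:explicit}
Suppose that $P(X=x)\ge2/k$ for $a\le x\le m$, and that $P(X>m)\ge2/k$. Then an exact coupling exists. If $p_m=1$, the bound $2/k$ can be replaced by $1/k$.
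\end{theorem}
\begin{proof}
Consider the time until the next selection, capped at $m$. This is a Markov chain that jumps from $0$ to $\min(X-1,m)$, and moves from $u$ to $u-1$ for $0<u<m$. From $m$ it moves to $m-1$ with probability $p_m$, and otherwise stays. Its steady state is $\pi$, and its visits to $0$ form the same stationary renewal process as the selections. It suffices to couple $n$ copies of this chain, since each initial age can then be drawn from its conditional law.

Let $U_0,U_1,\dots$ be independent and uniform on $[0,1)$. Prescribe the histograms
\[
N_t(u)=\Bigl\lfloor U_t+\sum_{v\le u}n\pi_v\Bigr\rfloor-\Bigl\lfloor U_t+\sum_{v<u}n\pi_v\Bigr\rfloor .
\]
They have sum $n$ and mean $n\pi$, with $N_t(0)=k$ and $|N_t(u)-n\pi_u|<1$. Start from a uniformly random assignment with histogram $N_0$. In Round $t$, let $B_t$ be a random rounding of $p_mN_t(m)$, and move $B_t$ uniformly chosen clients from $m$ to $m-1$. Distribute the $k$ clients at $0$ uniformly at random, sending $J_t(u)$ of them to $u$, where
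\[
J_t(u)=N_{t+1}(u)-\begin{cases}N_t(u+1),&u\le m-2,\\ B_t,&u=m-1,\\ N_t(m)-B_t,&u=m.\end{cases}
\]
These integers sum to $k$, and they produce the histogram $N_{t+1}$.

We check that they are nonnegative. The mean of $J_t(u)$ is $kP(\min(X-1,m)=u)$. If $u<a-1$, both terms defining $J_t(u)$ equal $k$, so $J_t(u)=0$. Otherwise the mean is at least $2$, and the integer $J_t(u)$ differs from it by less than $3$. If $p_m=1$, then $B_t=N_t(m)$ and the difference is less than $2$, so a mean of at least $1$ suffices.

It remains to find the law of one client. Fix a possible path $u_0,\dots,u_T$. Condition on the $U_t$ and average over the $B_t$, which are conditionally independent. The probability of the path is $N_0(u_0)/n$ times one factor per step. A step from $u_t\ne0$ contributes its correct transition probability, which is a constant. A step from $u_t=0$ contributes $E[J_t(u_{t+1})\mid U_t,U_{t+1}]/k$.

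Thus $U_t$ enters the factor for leaving time $t$ only if $u_t=0$. Since $N_t(0)=k$, it enters the preceding factor only if $u_t\ne0$. Each $U_t$ therefore appears in at most one factor, and the factors are independent. Their means are $\pi_{u_0}$ and the correct transition probabilities.
\end{proof}

\subsection*{General Markov Policies}
A constant $X$ is realized exactly by round robin. We assume from now on that $X$ is not constant. Let $b$ be its second smallest value, and put $h=b-a$.

We describe a schedule by the number of clients making each transition. Consider the graph with vertices $(t,u)$, $t\in\Z$, and an edge from $(t,u)$ to $(t+1,v)$ whenever $Q(u,v)>0$. A \emph{flow} $F$ is a real, possibly signed, function on the edges whose inflow and outflow agree at each vertex. Write $F[t,u]$ for this common value. The \emph{total} $\sum_uF[t,u]$ does not depend on $t$. We call $F$ \emph{silent} if $F[t,0]=0$ for all $t$.

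The steady flow $\Phi_n$ has the edge values $n\pi_uQ(u,v)$, so $\Phi_n[t,0]=k$. Fix a constant $L\ge2m+3$. Block $j$ consists of the edges between times $jL$ and $(j+1)L$. A flow is \emph{$j$-local} if it vanishes outside Blocks $j-1$ and $j$.

The first lemma shows that independent local perturbations of $\Phi_n$ can be imposed on the population without changing the law of any client.

\begin{lemma}\label{lem:realize}
Let $\xi_j$, $j\in\Z$, be independent random flows. Suppose that $\xi_j$ is $j$-local, has mean zero, and is bounded by $M$ on every edge. Suppose also that $Z=\Phi_n+\sum_j\xi_j$ is integer-valued. If $n\ge n_0(Q,L,M)$, one can generate from $(\xi_j)$ and fresh randomness a coupling in which each edge after time $0$ is used by the number of clients given by $Z$.
\end{lemma}
\begin{proof}
Constants in this proof may depend on $L$ and $M$. Let $D_j(u)=\xi_j[jL,u]$, so that $Z[jL,u]=n\pi_u+D_j(u)$. Put $r=\lfloor n\min_u\pi_u/2\rfloor$. At time $jL$ the clients will be colored, with the integer counts
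\[
N_j(u,\mathrm{red})=r,\qquad N_j(u,\mathrm{blue})=n\pi_u-r+D_j(u).
\]
We shall arrange that $\xi_j$ affects a blue client only before time $jL$, and a red client only after it. Set $\alpha(u,\mathrm{red})=r/(n\pi_u)$ and $\alpha(u,\mathrm{blue})=1-\alpha(u,\mathrm{red})$. Both are at least $c$ for large $n$.

A \emph{word} $w$ is a path $u_0,\dots,u_L$ through a block, with a starting color $\chi$ and an ending color $\chi'$. Its start is $w^-=(u_0,\chi)$ and its end is $w^+=(u_L,\chi')$. Define
\[
\omega(w)=\alpha(w^+)\prod_{i=1}^LQ(u_{i-1},u_i).
\]
The \emph{profile} of a real weighting of the words lists the total weight on each start, each edge and each end.

Every list that satisfies conservation at all vertices of the block is the profile of some weighting, and an integer list is the profile of an integer weighting. To see this, add a large integer multiple of the profile of the all-ones weighting, decompose the resulting nonnegative flow into paths, and subtract again. The same holds if the lists and words are restricted to one starting color, or to one starting and one ending color. In each case we fix a linear right inverse of the profile map. It does not depend on $n$.

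Give the words of Block $j$ the weights
\begin{align}
\bar W_j(w)=N_j(w^-)\,\omega(w)+\lambda_j(w)+\lambda_j'(w). \label{eq:weights}
\end{align}
The first term is the sum of $n\pi_{u_0}\alpha(w^-)\omega(w)$ and of $\beta_j(w)=D_j(u_0)\omega(w)1\{\chi=\mathrm{blue}\}$. The former has edge weights $\Phi_n$, and weights $n\pi_u\alpha(u,\cdot)$ on the starts and on the ends. The corrections are obtained from the right inverses as follows.
\begin{itemize}
\item The weighting $\lambda_j$ is linear in $\xi_j$ and is supported on words that start red. It is chosen so that $\beta_j+\lambda_j$ has weight $D_j$ on the blue starts, $\xi_j$ on the edges, and zero elsewhere. This is possible because $\beta_j$ already has the required weights on the starts.
\item The weighting $\lambda_j'$ is linear in $\xi_{j+1}$ and is supported on words that start red and end blue. It has weight $\xi_{j+1}$ on the edges, $D_{j+1}$ on the blue ends, and zero elsewhere.
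\end{itemize}
Then $\bar W_j$ has the integer profile $(N_j,Z,N_{j+1})$, and $\bar W_j(w)\ge cn-C$ for all $w$.

Take an integer weighting with the same profile. Its difference from $\bar W_j$ lies in the kernel of the profile map, which has a fixed basis of integer vectors. Randomly round the coordinates of this difference in that basis. We obtain an integer weighting $W_j$ with the same profile, with conditional mean $\bar W_j$, and with $|W_j-\bar W_j|\le C$. It is nonnegative for large $n$. Given the $\xi$'s, perform these roundings independently in all blocks.

Assign the clients uniformly at random to colored states with counts $N_0$. In Block $j$, distribute the clients of each colored state uniformly at random among the words starting there, with multiplicities $W_j$. The edge counts are then $Z$. Given the $\xi$'s, a fixed client follows compatible words $w_0,\dots,w_J$ with probability
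\begin{align}
\frac{N_0(w_0^-)}{n}\prod_{j=0}^J\frac{\bar W_j(w_j)}{N_j(w_j^-)}. \label{eq:product}
\end{align}
By \eqref{eq:weights}, the factor of Block $j$ equals $\omega(w_j)+(\lambda_j(w_j)+\lambda_j'(w_j))/r$. It involves $\xi_j$ only if the client is red at time $jL$. The preceding factor involves $\xi_j$ only if the client is blue at that time. Hence the factors in \eqref{eq:product} are independent. The mean of their product is $\pi_{u_0}\alpha(w_0^-)\prod_j\omega(w_j)$, where $u_0$ is the initial state. Summing over the colors gives the law of the stationary chain.
\end{proof}

We next construct silent perturbations. For $x\in\mathcal X$, let $I_{t,x}$ be the indicator of the path that leaves $(t,0)$ and first returns to State $0$ at time $t+x$. The sum $\Psi_x=\sum_tI_{t,x}$ is an integer flow. Put $\mathcal X_0=\{x\in\mathcal X:x\le m+2\}$. This set contains $a$ and $b$. Its differences have greatest common divisor $d$, because it either equals $\mathcal X$ or contains both $m+1$ and $m+2$.

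\begin{lemma}\label{lem:silent}
Let the real numbers $z_x$, $x\in\mathcal X_0$, satisfy $\sum z_x=k$ and $\sum xz_x=n$. There are independent, silent, $j$-local flows $\eta_j$, with mean zero and bounded by $C$, such that $\Phi_n+\sum_j\eta_j-\sum_xz_x\Psi_x$ is integer-valued.
\end{lemma}
\begin{proof}
We have $\Phi_n=k\sum_xP(X=x)\Psi_x$, and $\Psi_x$ is an affine function of $x$ for $x\ge m+1$. Hence $\Phi_n=\sum_{x\in\mathcal X_0}y_x\Psi_x$ for some real $y_x$ with $\sum y_x=k$ and $\sum xy_x=n$.

For $x\in\mathcal X_0\setminus\{a,b\}$, consider the integer polynomials
\[
f_a=\frac{\zeta^b-\zeta^x}{1-\zeta},\qquad f_b=\frac{\zeta^x-\zeta^a}{1-\zeta},\qquad f_x=\frac{\zeta^a-\zeta^b}{1-\zeta}.
\]
Let $\Gamma_{t,x}$ be the combination of the paths $I_{t+s,v}$, $v\in\{a,b,x\}$, in which $I_{t+s,v}$ is weighted by the coefficient of $\zeta^s$ in $f_v$. The identities $\sum_vf_v=0$ and $\sum_v\zeta^vf_v=0$ say that its outflow and inflow at State $0$ vanish. So $\Gamma_{t,x}$ is a silent integer flow, supported between times $t$ and $t+2m+3$. Setting $\zeta=1$ gives
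\[
\sum_t\Gamma_{t,x}=(x-b)\Psi_a+(a-x)\Psi_b+h\Psi_x .
\]
With $\theta_x=(y_x-z_x)/h$, it follows that
\[
\Phi_n-\sum_xz_x\Psi_x=\sum_{x\ne a,b}\sum_t\theta_x\Gamma_{t,x}.
\]
Indeed, the coefficients of $\Psi_x$ agree for $x\ne a,b$, and the two linear constraints determine the other two. Take independent random roundings $R_{t,x}$ of $\theta_x$. Let $\eta_j$ be the sum of $(R_{t,x}-\theta_x)\Gamma_{t,x}$ over $x\ne a,b$ and $(j-1)L\le t<jL$.
\end{proof}

The last lemma gives the exponent in the upper bound. It says that $G$ random sequences, each exactly uniform, can share one imbalance for about $G^2$ steps.

\begin{lemma}\label{lem:array}
Let $h\ge2$ and $r\ge1$ be integers, and put $\tau=4hr^2$. Let $G\ge1+4h^4r$ satisfy $G\equiv1\pmod h$. There are a random $G\times\tau$ array over $\Z_h$ and a random symbol $\sigma$ with the following properties. Each row is uniform on $\Z_h^\tau$. Each column consists of $(G-1)/h$ copies of every symbol and one more copy of $\sigma$.
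\end{lemma}
\begin{proof}
Let $\nu=\nu_\tau$ be the multinomial law of the vector of symbol counts of a uniform row. We first construct $G$ vectors, each of law $\nu$, whose sum is
\begin{align}
\tau\Bigl(\frac{G-1}{h}\mathbf 1+e_\sigma\Bigr). \label{eq:rowsum}
\end{align}

The translate of $\nu_\tau$ by $e_s$ has density $hx_s/(\tau+1)$ with respect to $\nu_{\tau+1}$. By the Cauchy--Schwarz inequality, their total variation distance is at most $\frac12\sqrt{h/\tau}$. So a translation by $e_s-e_{s'}$ moves $\nu$ by at most $\sqrt{h/\tau}=1/(2r)$.

Let $Y$ be a symmetric integer variable with $|Y|\le r$, and fix $s\ne s'$. Condition on $|Y|$ and put $v=|Y|(e_s-e_{s'})$. A translation by $v$ moves $\nu$ by at most $1/2$. Hence there is a measure $\lambda$ of mass $1/4$ with $\lambda(x)\le\frac12\min\{\nu(x),\nu(x+v)\}$. Let $\lambda^v$ be its translate by $v$.

Form two pairs $(M,M')$, and let a fair coin decide which pair is active. For the active pair, draw $x$ from $4\lambda$, and take $(x+v,x)$ if $Y>0$ and $(x,x+v)$ otherwise. For the other pair, draw $M=M'$ from $2(\nu-\lambda-\lambda^v)$. By the symmetry of $Y$, each of the four vectors has law $\nu$. From each pair keep $M$ and the $h-1$ nontrivial cyclic shifts of $M'$. This gives a group of $2h$ vectors of law $\nu$ whose sum is $2\tau\mathbf 1+Y(e_s-e_{s'})$.

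Now draw $M_0$ from $\nu$, and draw $\sigma$ uniformly and independently. Then
\[
\tau e_\sigma-M_0=\sum_{s<s'}Y_{ss'}(e_s-e_{s'}),\qquad Y_{ss'}=M_0(s')1\{\sigma=s\}-M_0(s)1\{\sigma=s'\}.
\]
Each $Y_{ss'}$ is symmetric and bounded by $\tau$. It is therefore the sum of the symmetric variables $\operatorname{sign}(Y_{ss'})\min\{r,(|Y_{ss'}|-ir)^+\}$ for $0\le i<4hr$. Use one group for each of these variables. Together with $M_0$, this takes $1+4h^3(h-1)r\le G$ vectors. Add the remaining vectors in sets of $h$, each consisting of all cyclic shifts of a sample from $\nu$. The sum is now \eqref{eq:rowsum}.

Join each row to each symbol by as many edges as its count vector prescribes. By \eqref{eq:rowsum}, each symbol can be split into vertices of degree $\tau$. By K\H{o}nig's theorem, the resulting $\tau$-regular bipartite multigraph is a disjoint union of $\tau$ perfect matchings. Use them as the columns, in uniformly random order. Each row is uniform given its counts, and its counts have law $\nu$.
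\end{proof}

\begin{theorem}\label{thm:main}
Consider any Markov policy with non-constant $X$. There is a constant $k_0$ such that the following hold for $k\ge k_0$.
\begin{enumerate}
\item[(i)] If $d\mid n-ka$, an exact coupling exists, and $V=0$.
\item[(ii)] If $d\nmid n-ka$ and $g\mid n$, then $c/k^2\le V\le C/k^2$.
\item[(iii)] If $g\nmid n$, then $1/\mu^2\le V\le C$.
\end{enumerate}
The lower bounds hold for every $k$.
\end{theorem}
\begin{proof}
\emph{Case (i).} Since $d\mid n-ka$, there are integers $z_x$, $x\in\mathcal X_0$, with $\sum(x-a)z_x=n-ka$ and $\sum z_x=k$. By Lemma~\ref{lem:silent}, $Z=\Phi_n+\sum_j\eta_j$ is integer-valued and $Z[t,0]=k$ for all $t$. Lemma~\ref{lem:realize} turns it into an exact coupling.

\emph{Case (ii), lower bound.} The argument is a quantitative form of the fact that a mixing process cannot be correlated with a periodic one in a stationary coupling \cite{furst}.

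Here $d\ge2$, so $p_m=1$ and the state is the true age. Let $\mathcal D=\{a,a+d,a+2d,\dots\}$, and let $H_t$ count the clients with $A_i^{(t)}\in\mathcal D$. Call a client \emph{due} in Round $t$ if $A_i^{(t-1)}+1\in\mathcal D$. Only due clients can be selected, so $H_t+K_t$ clients are due. A client is due exactly when it was selected in Round $t-a$, or was due but not selected in Round $t-d$. These alternatives are exclusive. Hence
\begin{align}
H_t-H_{t-d}=K_{t-a}-K_t\qquad(t\ge a+d). \label{eq:conserve}
\end{align}

Put $\gamma=(\mu-a)/d$ and $\psi(u)=1\{u\in\mathcal D\}-\gamma1\{u=0\}$. A gap of length $X$ contains $(X-a)/d$ ages in $\mathcal D$, so $\psi$ has mean zero under $\pi$. It is supported on the cyclic class of State $0$, so it has mean zero on every cyclic class. Its autocovariances along the chain therefore decay geometrically. By the triangle inequality in $L^2$, under any coupling the sum
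\[
\Sigma=\sum_{i=1}^n\sum_{j=1}^{\ell}\psi\bigl(A_i^{(t+jd)}\bigr)=\sum_{j=1}^\ell\bigl(H_{t+jd}-\gamma K_{t+jd}\bigr)
\]
satisfies $E[\Sigma^2]\le Cn^2\ell$.

Suppose that the round size equals $k$ throughout Rounds $t-a,\dots,t+\ell d$. Then \eqref{eq:conserve} gives $\Sigma=\ell(H_t-k\gamma)$. Since $H_t$ is an integer and $k\gamma=(n-ka)/d$ is not, $|\Sigma|\ge\ell/d$. By Chebyshev's inequality, this event has probability at most $Cn^2d^2/\ell$. That is at most $1/2$ for a suitable $\ell=\Theta(n^2)$. So the probabilities $P(K_s\ne k)$ sum to at least $1/2$ over every window of $\Theta(n^2)$ rounds. Since $\Var[K_s]\ge P(K_s\ne k)$, we get $V\ge c/k^2$.

\emph{Case (ii), upper bound.} We first reduce to $g=1$. Split the clients into $g$ equal groups, and assign the groups to the residue classes of rounds modulo $g$ by a uniform cyclic shift. Let each group run, on its own rounds, the Markov policy whose load metric is $X/g$. Every client then has the required stationary law. The new policy has period $1$ and belongs to Case (ii) with parameters $(n/g,k)$.

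Assume now that $g=1$. Increase $L$ so that each state $u$ has a path of length exactly $L$ to State $0$, and fix one such path for each $u$. For a flow $F$ of total zero, let $\Delta_jF$ be the combination of these paths, placed in Block $j$, with weights $F[jL,u]$. Define
\[
\Lambda_jF=F|_{\text{Block }j-1}-\Delta_{j-1}F+\Delta_jF .
\]
Since $F$ has total zero, $\Delta_jF$ has no net inflow at time $(j+1)L$. Thus $\Lambda_jF$ is a $j$-local flow. The map $\Lambda_j$ is linear and preserves integrality, and $\sum_j\Lambda_jF=F$.

Let $\rho$ be the remainder of $n-ka$ modulo $h$. For $s\in\Z_h$, put
\[
Y^s=\rho\sum_{t\equiv s\ (\mathrm{mod}\ h)}(I_{t,b}-I_{t,a}),\qquad \bar Y=\frac1h\sum_sY^s=\frac\rho h(\Psi_b-\Psi_a),\qquad F^s=Y^s-\bar Y.
\]
Because $a\equiv b\pmod h$, each $Y^s$ is a silent integer flow. These flows are translates of one another, so they have the same total. Hence the $F^s$ are bounded silent flows of total zero, and $\sum_sF^s=0$.

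Next we divide the clients into teams. Let $k_1$ be a large constant, and choose $\kappa\in[k_1,k_1+hk_*)$ with $\kappa\equiv k\pmod{hk_*}$. Let $G$ be the largest integer with $G\equiv1\pmod h$ and $G\kappa\le k$, so that $G=\Theta(k)$. Give $G-1$ teams the quota $k'=\kappa$, and give the last team the remaining quota $k'=k-(G-1)\kappa$. A team with quota $k'$ has $n'=\mu k'$ clients. All quotas are at least $k_1$ and are congruent to $k$ modulo $hk_*$. Thus $n'-k'a=qh+\rho$ for an integer $q$ that depends on the team.

For each team, apply Lemma~\ref{lem:silent} with $z_b=q+\rho/h$, $z_a=k'-z_b$, and all other $z_x$ zero. This gives silent flows $\eta_j$ such that $\Phi_{n'}+\sum_j\eta_j-\bar Y$ is integer-valued.

Independently, take the array of Lemma~\ref{lem:array} with $r=\lfloor(G-1)/(4h^4)\rfloor$, so that $\tau=\Theta(k^2)$. Place independent copies side by side to obtain columns indexed by $j\in\Z$, and give each team one row $(s_j)$. The team uses the perturbations
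\[
\xi_j=\eta_j+\Lambda_jF^{s_j}.
\]
Within one row the $s_j$ are independent and uniform. So the $\xi_j$ of one team are independent, have mean zero, and are bounded by a constant that does not depend on $k_1$. Moreover,
\[
\Phi_{n'}+\sum_j\xi_j=\Bigl(\Phi_{n'}+\sum_j\eta_j-\bar Y\Bigr)+Y^0+\sum_j\Lambda_j(Y^{s_j}-Y^0)
\]
is integer-valued. For large $k_1$, Lemma~\ref{lem:realize} applies to each team. The dependence between teams does not affect the law of any one client, so together they form a coupling.

Let $\sigma_j$ be the extra symbol in column $j$. Since $\sum_sF^s=0$, the flows of all teams add up to $\Phi_n$, plus a silent flow, plus
\[
\sum_j\Lambda_jF^{\sigma_j}.
\]
The last flow is bounded by $C$. If $\sigma_j=\sigma_{j+1}$, it coincides on Block $j$ with the silent flow $F^{\sigma_j}$. Therefore $|K_t-k|\le C$ always, and $K_t=k$ outside one block in every $\tau$. This gives $V\le C/\tau\le C/k^2$.

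\emph{Case (iii).} All selections of a client lie in one residue class of rounds modulo $g$. Let $n_s$ be the number of clients whose class is $s$. By the law of large numbers, the average of $K_t$ along that class tends almost surely to $gn_s/\mu$. Its distance from $k$ is $|gn_s-n|/\mu\ge1/\mu$. Jensen's inequality and Fatou's lemma give $V\ge1/\mu^2$.

For the upper bound, let $k'$ be the largest multiple of $dk_*$ not exceeding $k$. Case (i) applies to $\mu k'$ of the clients. At most $C$ clients remain, and we run them independently.
\end{proof}

\begin{rem}
The proof of Case (ii) also shows that the least expected long-run fraction of rounds with $K_t\ne k$ is $\Theta(k^{-2})$. Policies with all $p_u>0$, suggested in \cite[Remark~1]{jw}, have $d=1$ and always belong to Case (i). For them, Theorem~\ref{thm:explicit} gives an explicit $k_0$.
\end{rem}

\begin{rem}
We have not optimized $k_0$ for general supports, and the value given by Lemma~\ref{lem:realize} is large. Some dependence on the policy is unavoidable, even for $m=2$. Let $X$ take the values $1,2,3$ with probabilities $\frac{1-\varepsilon}2,\varepsilon,\frac{1-\varepsilon}2$, so that $n=2k$ and $d=1$. Fix an odd $k$. If exact couplings existed for arbitrarily small $\varepsilon>0$, a weak limit of them would be exact for $\varepsilon=0$. This contradicts Case (ii).
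\end{rem}

\section{Numerical Examples}
The experiments in \cite{jw} use $n=100$ and $k=15$. With independent clients, the round size then has variance $12.75$ under every Markov policy. Table~\ref{tab} applies our theorems to four policies with this ratio.

\begin{table}[h]
\centering
\caption{Least variance of the round size for $(n,k)=(20j,3j)$, with $j\ge5$ coprime to $6$.}
\label{tab}
\begin{tabular}{llcccc}
\toprule
Values of $X$ & Probabilities & $d$ & $g$ & $\Vco$ & $V$\\
\midrule
$6,7$ & $(1,2)/3$ & $1$ & $1$ & $0$ & $0$\\
$5,6,7,8$ & $(6,7,8,9)/30$ & $1$ & $1$ & $\Theta(1)$ & $0$\\
$5,7$ & $(1,5)/6$ & $2$ & $1$ & $\Theta(1)$ & $\Theta(k^{-2})$\\
$6,9$ & $(7,2)/9$ & $3$ & $3$ & $\Theta(1)$ & $\Theta(1)$\\
\bottomrule
\end{tabular}
\end{table}

Take $j=5$, which gives $n=100$ and $k=15$. The first row is the optimal policy of \cite{jw}. In the second row $n\pi_6=8.5$, so no co-adapted coupling is exact. All four probabilities exceed $1/15$, however, so Theorem~\ref{thm:explicit} selects exactly $15$ clients in every round. In the third row $n-ka=25$ is odd, and in the fourth $3\nmid100$. Neither of these two policies has an exact coupling.

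\section{Conclusion}
For a fixed Markov policy and large $k$, a single congruence decides whether the server can receive exactly $k$ updates per round while every client keeps its law. When the congruence fails for an aperiodic policy, the budget is missed in a fraction $\Theta(k^{-2})$ of the rounds under the best coupling. Co-adapted selection is subject to a stronger integrality obstruction.

It remains open to characterize exact couplings for small $k$, and to find the leading constant in the $k^{-2}$ law. We have considered only the schedule, and the effect of these couplings on the training error also deserves study.

\begin{thebibliography}{11}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{jw} A. Javani and Z. Wang, ``Load balancing in federated learning,'' arXiv:2408.00217, 2024.
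\bibitem{jw2} A. Javani and Z. Wang, ``Balancing client participation in federated learning using AoI,'' arXiv:2505.05099, 2025.
\bibitem{hong} Y. Hong, Q. Xie, Y. Chen, and W. Wang, ``Restless bandits with average reward: Breaking the uniform global attractor assumption,'' in \emph{Proc. NeurIPS}, 2023. arXiv:2306.00196.
\bibitem{gast} N. Gast, B. Gaujal, and C. Yan, ``Linear program-based policies for restless bandits: Necessary and sufficient conditions for (exponentially fast) asymptotic optimality,'' \emph{Math. Oper. Res.}, vol.~49, 2024.
\bibitem{rqmc} P. L'Ecuyer, C. L\'ecot, and B. Tuffin, ``A randomized quasi-Monte Carlo simulation method for Markov chains,'' \emph{Oper. Res.}, vol.~56, 2008.
\bibitem{angel} O. Angel, A. E. Holroyd, J. Martin, D. B. Wilson, and P. Winkler, ``Avoidance coupling,'' \emph{Electron. Commun. Probab.}, vol.~18, no.~58, 2013.
\bibitem{ww} B. Wang and R. Wang, ``The complete mixability and convex minimization problems with monotone marginal densities,'' \emph{J. Multivariate Anal.}, vol.~102, 2011.
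\bibitem{nqt} D. Nedyalkova, L. Qualit\'e, and Y. Till\'e, ``General framework for the rotation of units in repeated survey sampling,'' \emph{Statistica Neerlandica}, vol.~63, 2009.
\bibitem{madow} W. G. Madow, ``On the theory of systematic sampling, II,'' \emph{Ann. Math. Statist.}, vol.~20, 1949.
\bibitem{furst} H. Furstenberg, ``Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation,'' \emph{Math. Systems Theory}, vol.~1, 1967.
\end{thebibliography}
\end{document}
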